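# ASGO Solves the Semidefinite Program in Its Own Smoothness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The smooth convergence theory of the matrix optimizer ASGO assumes that the Hessian is dominated by copies of one block $L$, and its bounds scale with $\operatorname{tr}L$. The best block $L_*$ solves a semidefinite program, and the algorithm is never told what it is. We show that ASGO finds it on every convex quadratic, provided the gradients carry a small random perturbation. With moving averages and any momentum, the rescaled preconditioner approaches $L_*$ as the averaging window grows and the perturbation and damping vanish. The smoothed loss approaches an explicit multiple of $\operatorname{tr}L_*$. With summed gradients, ASGO solves the program within an absolute constant in nearly linearly many steps, so the known smoothness term is tight on every quadratic instance. We also bound the summed preconditioner on all smooth convex objectives, with no projection, diameter or logarithm. In the diagonal case, our theorem shows that RMSProp and Adam solve the Max-Cut semidefinite program.

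## 1 Introduction

Matrix-preconditioned optimizers are usually justified by structure in the objective. ASGO [An et al., 2025], also introduced as one-sided Shampoo [Xie et al., 2025a], updates
$$W_{t+1}=W_t-\eta V_t^{-1/2}G_t,\quad\text{where } W_t,G_t\in\mathbb R^{m\times n}\text{ and }V_t\text{ accumulates }G_tG_t^\top .$$
Its smooth analysis assumes that the Hessian $H$ lies below $\operatorname{diag}(L,\dots,L)$ for some $m\times m$ matrix $L$. The best constant that this assumption can provide is
$$\ell=\min\big\{\operatorname{tr}L:\ \langle X,HX\rangle\le \operatorname{tr}(X^\top LX)\ \text{for all }X\in\mathbb R^{m\times n}\big\}.\tag{1}$$
Let $L_*$ be a minimizer. In that analysis $L$ is only a tool for proving upper bounds. A general Hessian has no repeated block, and the algorithm sees only gradients. This raises a question: *does ASGO itself find the block in its smoothness assumption?*

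On convex quadratics it does. For the moving-average version with momentum $b$, we prove
$$V_t^{1/2}\approx c\,L_*,\qquad \text{smoothed excess loss}\approx \frac{c^2}{2}\,\ell,\qquad\text{where } c=\frac\eta2\cdot\frac{1-b}{1+b}.\tag{2}$$
This holds from every initial point and needs no structure in $H$. Our contributions are as follows.

- We prove that under small gradient noise, $\Lambda_t/c$ becomes nearly feasible for (1) within $\tilde O(m)$ steps, where $\Lambda_t$ is the damped preconditioner (Theorem 1).
- For summed ASGO on smooth convex objectives, we bound the trace of the preconditioner with absolute constants (Theorem 2). On each quadratic there is a matching lower bound (Corollary 3).
- For averaged ASGO, we prove (2) for the discrete iteration (Theorem 4). The result includes RMSProp and Adam without bias correction.

## 2 Related Work

**Upper bounds for structured preconditioners.** An et al. [2025] and Xie et al. [2025a] prove convex rates in terms of $\operatorname{tr}L$ and the largest distance of the iterates from a minimizer. Xie et al. [2025b] prove nonconvex rates in terms of the same smoothness constant, with logarithmic factors. Li et al. [2026] analyze AdamW-style variants. Jiang et al. [2026] and Kovalev [2026] avoid projections by changing the update. For scalar and diagonal AdaGrad, the accumulator is bounded by Ward et al. [2019] and Traoré and Pauwels [2021]. These works bound the behavior of the algorithm from above and do not identify the preconditioner it reaches.

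**The edge of stability.** Cohen et al. [2022] observed that Adam's preconditioned Hessian stays near the stability threshold that defines $c$. The closest work to ours is Cohen et al. [2025]. They model RMSProp by a heuristically derived *central flow* and characterize its stationary diagonal preconditioner by a convex program. At a minimizer, that program is the Max-Cut semidefinite program. The diagonal, momentum-free prediction for the preconditioner in (2) is therefore theirs. To our knowledge, it has not been proved for the discrete algorithm. Bock and Weiß [2019] study period-two orbits of Adam on quadratics.

**Escaping unstable regions.** Our proof of Theorem 1 adapts the two-trajectory argument of Jin et al. [2017] for saddle points. Staib et al. [2019] and Antonakopoulos et al. [2022] study saddle avoidance by adaptive methods. Here the instability comes from positive curvature, and the preconditioner reacts to it.

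## 3 The ASGO Algorithm

### 3.1 Notation and problem setting

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and trace norms. A symmetric $m\times m$ matrix $L$ acts on $\mathbb R^{m\times n}$ by left multiplication, and $\|X\|_L^2=\operatorname{tr}(X^\top LX)$. The constraint in (1) then reads $H\preceq L$. We minimize $f$, whose minimum value is $f_*$, using perturbed gradients $G_t=\nabla f(W_t)+N_t$.

### 3.2 Summed and averaged ASGO

Fix $\eta,\epsilon>0$. Starting from $M_{-1}=0$ and $V_{-1}=0$, iterate
$$\begin{aligned}
M_t&=bM_{t-1}+(1-b)G_t, & V_t&=\beta V_{t-1}+\alpha\, G_tG_t^\top,\\
S_t&=V_t^{1/2},\quad \Lambda_t=S_t+\epsilon I, & W_{t+1}&=W_t-\eta\Lambda_t^{-1}M_t .
\end{aligned}$$

- **Summed ASGO** has $b=0$ and $\alpha=\beta=1$. This is Algorithm 1 of An et al. with a constant step size.
- **Averaged ASGO** has $b\in[0,1)$, $\max\{\sqrt b,\frac12\}\le\beta<1$ and $\alpha=1-\beta$. It uses the moving averages of their Algorithm 2, with an exact damped root and without the final normalization of the update.

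In both cases $c$ is given by (2).

**Remark 1 (Several blocks).** A tuple of matrices with separate preconditioners can be viewed as one block-diagonal matrix. All statements and proofs below hold unchanged when $W$, $N_t$ and $L$ are restricted to be block diagonal. This covers layer-wise and head-wise ASGO. Blocks of size $1\times1$ give AdaGrad, RMSProp and Adam without bias correction.

## 4 Stability Theory

**Assumption 1 (Quadratic objective).** $f(W)=f_*+\frac12\langle W-W_*,H(W-W_*)\rangle$ for a nonzero positive semidefinite operator $H$.

**Assumption 2 (Perturbation).** The $N_t$ are independent and uniform on the Frobenius ball of radius $\delta>0$.

If the preconditioner is frozen at $\Lambda$, the iteration has no exponentially growing mode exactly when $cH\preceq\Lambda$. This is the constraint in (1), applied to $\Lambda/c$. The first theorem says that ASGO enforces it.

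**Theorem 1 (Stability).** Under Assumptions 1 and 2, there is a constant $C_0$, depending only on $b$, for which the following holds for both versions of ASGO. Let $\gamma\in(0,1]$ and let $\tau\ge2$ be an integer. Suppose that $\|\Lambda_u\|_{\rm op}\le R$ for all $u\le t$ and all realizations of the noise. Put
$$K=\tau\big\lceil C_0\,m\tau^2\,(1+\log(R/\epsilon))\big\rceil .$$
If $K\le t+1$ and $K(1-\beta)\le1$, then
$$cH\preceq(1+\gamma)\beta^{-K/2}\Lambda_t\quad\text{except with probability at most}\quad \frac{4K\sqrt{mn}\,R^2}{\sqrt\alpha\,\epsilon\,\delta}\,e^{-\gamma(\tau-1)} .$$

The proof is in Appendix B. The bound $R$ is established separately for each version below.

**Remark 2 (Some perturbation is necessary).** Take $f=\frac12\|W\|^2$ with $n<m$ and exact gradients. All iterates stay in the column space of $W_0$. Hence $S_t$ has rank at most $n$ for every initialization, although $L_*=I_m$. Random initialization alone is therefore not enough.

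## 5 Theory for Summed ASGO

We begin with a pathwise bound that needs neither Assumption 1 nor Assumption 2.

**Theorem 2 (Size of the preconditioner).** Let $f$ be convex and $1$-smooth with respect to $\|\cdot\|_L$, where $L\succ0$. Run summed ASGO for $T$ steps with arbitrary perturbations. With $\Delta=f(W_0)-f(W_T)$ and $\mathcal N=\sum_{t<T}\|N_t\|_*$,
$$\frac{\Delta}{2\eta}-\frac{\mathcal N}{2}\ \le\ \operatorname{tr}S_{T-1}\ \le\ \frac{3\Delta}{\eta}+\frac{25}{6}\,\eta\operatorname{tr}L+m\epsilon+13\,\mathcal N .$$

**Comparison with known gradient rates.** Let $\Delta_0=f(W_0)-f_*$. Lemma 1(a) gives $\sum_{t<T}\|G_t\|_*^2\le(\operatorname{tr}S_{T-1})^2$. With exact gradients and $\eta=\sqrt{\Delta_0/\operatorname{tr}L}$, it follows that
$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*^2\le\frac{\big(8\sqrt{\Delta_0\operatorname{tr}L}+m\epsilon\big)^2}{T}.$$
An et al. prove a rate of this order for Muon and conjecture it for ASGO up to logarithms. Xie et al. [2025b] obtain it with logarithms and without convexity. Theorem 2 removes all logarithms in the convex case, for the unprojected algorithm.

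**Corollary 3 (Matching bounds on every instance).** Under Assumptions 1 and 2, run summed ASGO for $T$ steps from any $W_0$. For $\gamma,p\in(0,1)$, put
$$\mathrm{err}=m\epsilon+\sqrt m\,T\delta,\qquad R=\frac{3\Delta_0}{\eta}+5\eta\ell+13\,\mathrm{err},\qquad \mathcal L=\log\frac{4mnTR^2}{p\,\epsilon\,\delta}.$$
There is an absolute constant $C$ such that, if $T\ge Cm\mathcal L^4/\gamma^3$, then with probability at least $1-p$:

1. The matrix $\frac{2(1+\gamma)}{\eta}\Lambda_{T-1}$ is feasible for (1).
2. $\displaystyle \max\Big\{\frac{\Delta}{2\eta},\frac{\eta\ell}{2(1+\gamma)}\Big\}-\mathrm{err}\le\operatorname{tr}S_{T-1}\le\frac{3\Delta}\eta+\frac{25}6\eta\ell+13\,\mathrm{err}.$
3. $\displaystyle \frac1T\sum_{t<T}\big(f(W_t)-f_*\big)\ge\frac1{2\ell T}\Big(\frac{\eta\ell}{2(1+\gamma)}-\mathrm{err}\Big)_+^2 .$

The required $T$ depends only polylogarithmically on $1/\epsilon$ and $1/\delta$, so $\mathrm{err}$ can be made arbitrarily small. If $\gamma$ and $\Delta_0/(\eta^2\ell)$ are also small, the matrix in item 1 solves (1) within a factor $9$. Linear dependence on $m$ is unavoidable in general: for $n=1$ and $H=I$, feasibility with small $\epsilon$ needs $V_{T-1}$ to have rank $m$.

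**Comparison with the smooth convergence theorem.** For a step size $\eta$ equal to the largest spectral distance of the iterates from $W_*$, Theorem 3 of An et al. has smoothness term $O(\eta^2\operatorname{tr}L/T)$. Item 3 gives a lower bound of about $\eta^2\ell/(8T)$. It holds for every step size and every quadratic, even if the run starts at the minimizer. Thus $\ell$ cannot be replaced in that term by a constant of smaller order on any quadratic instance.

The proofs for this section are in Appendix C.

## 6 Theory for Averaged ASGO

Summed ASGO never undoes an overshoot of its preconditioner. Moving averages forget it, and the constant factor disappears. Define the smoothed excess loss
$$\bar f_t=\alpha\sum_{u=0}^t\beta^{t-u}\big(f(W_u)-f_*\big).$$

**Theorem 4 (ASGO finds the optimal block).** Under Assumptions 1 and 2, fix $f,W_0,\eta,b$ and $\epsilon$, with $\chi:=m\epsilon/(c\ell)\le1$. There are $\alpha_0>0$ and $C$, depending only on these data, with the following property. Run averaged ASGO with
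$$\alpha=1-\beta\le\alpha_0\qquad\text{and}\qquad \exp(-\alpha^{-1/15})\le\delta\le1 .$$
Then for each $t\ge2\alpha^{-1}\log(1/\alpha)$, with probability at least $1-\exp(-\alpha^{-1/15})$,
$$\frac{\|V_t^{1/2}-cL_*\|_*}{c\,\ell}\le3\sqrt\chi+C\big(\alpha^{1/20}+\sqrt\delta\big),\qquad \left|\frac{\bar f_t}{c^2\ell/2}-1\right|\le7\sqrt\chi+C\big(\alpha^{1/20}+\sqrt\delta\big).$$

Both errors vanish if we let $\alpha,\delta\to0$ within the stated range and then let $\epsilon\to0$. The theorem applies to every minimizer of (1), so it also shows that $L_*$ is unique.

**Remark 3.** The proof, in Appendix D, rests on three facts. Theorem 1 keeps $\Lambda_t/c$ nearly feasible. An energy identity then forces almost all of the loss into modes at the stability threshold. Finally, gradients in those modes cannot sustain a preconditioner with trace above $c\ell$. We have not optimized the exponents or the instance-dependent constant $C$, so the theorem is best read as a limit statement. It does not assert that the unsmoothed loss converges.

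## 7 Further Discussions

**The preconditioning side.** Let $f(W)=\frac12\|WA-Y\|^2$, so that $HX=XAA^\top$. Testing (1) on rank-one matrices gives $L_*=\|A\|_{\rm op}^2I_m$. In the limit of Theorem 4, the left preconditioner is therefore a multiple of the identity. Applied to $W^\top$, the theorem shows that the right preconditioner approaches $cAA^\top$. At equal step sizes, the ratio of the left and right limiting losses is exactly
$$m\,\|A\|_{\rm op}^2\,/\,\|A\|^2 .$$
This is $m$ divided by the stable rank of the inputs, which Davis and Drusvyatskiy [2025] find to be small in deep networks. It agrees in direction with the ablation of An et al., which favors the right side.

**The rank of the gradients.** An et al. treat low-rank gradients and block structure as two sources of benefit. In the limit of Theorem 4, the gradient second moment $V_t$ equals $c^2L_*^2$, so the Hessian alone determines its spectrum. For example, let $f=\frac12\|W-W_*\|^2$ with $W_0-W_*$ of rank one. Exact gradients along the run have rank one. With the perturbation, Corollary 3 makes every eigenvalue of $S_{T-1}$ at least $\eta/(2+2\gamma)-\epsilon$.

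**Adam and Max-Cut.** With $1\times1$ blocks, semidefinite duality gives
$$\ell=\max\{\langle H,Z\rangle:\ Z\succeq0,\ Z_{ii}=1\}.$$
If $H$ is a graph Laplacian, this is four times the value of the relaxation of Goemans and Williamson [1995]. On $\frac12w^\top Hw$, Adam's limiting smoothed loss is thus $2c^2$ times that value, and its rescaled denominator is the optimal dual certificate.

## 8 Conclusions

On convex quadratics, the block in ASGO's smoothness assumption is what the algorithm computes. Summed ASGO attains the optimal trace within an absolute constant. Averaged ASGO recovers the optimal block in the limit, and its trace sets the level of the loss. Apart from Theorem 2, our results are limited to quadratic objectives and additive perturbations. They do not cover normalized updates or approximate matrix roots.

## A Auxiliary Lemmas for the Proof

We use two standard facts about positive semidefinite matrices [Bhatia, 1997]. The square root is operator monotone, and $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$. Define
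$$\lambda_t=\operatorname{tr}S_t,\qquad q_t=\|G_t\|^2_{\Lambda_t^{-1}},\qquad P_t=(V_t+\epsilon^2I)^{1/2},$$
$$\xi_t=\sqrt\alpha\,\|P_t^{-1}G_t\|,\qquad \zeta_t=\sqrt\alpha\,\|P_t^{-1}M_t\| .$$
The matrices $P_t$ and $\Lambda_t$ commute, and $P_t\preceq\Lambda_t\preceq\sqrt2P_t$. Also $P_t^2\succeq\beta P_{t-1}^2+\alpha G_tG_t^\top$ and $\Lambda_t\succeq\sqrt\beta\,\Lambda_{t-1}$.

**Lemma 1.** (a) $\|Z\|_*^2\le\operatorname{tr}(L)\,\|Z\|^2_{L^{-1}}$ for $L\succ0$. (b) $\alpha q_t\le2(\lambda_t-\sqrt\beta\,\lambda_{t-1})$.

*Proof.* Both are essentially in An et al. Part (a) is Hölder's inequality for $Z=L^{1/2}\cdot L^{-1/2}Z$. For (b), put $B=\sqrt\beta S_{t-1}$ and work on the range of $S_t$, which contains the ranges of $B$ and $G_t$. There $\alpha q_t\le\operatorname{tr}(S_t^{-1}(S_t^2-B^2))=2\operatorname{tr}(S_t-B)-\|S_t-B\|^2_{S_t^{-1}}$. ∎

The next lemma is a weighted variant of the inequality of Araki and Yamagami [1981].

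**Lemma 2.** Let $S=(YY^\top)^{1/2}$, $S'=(Y'Y'^\top)^{1/2}$, $\Lambda=S+\epsilon I$, $\Lambda'=S'+\epsilon I$ and $D=Y-Y'$. Then
$$\|\Lambda^{-1/2}(S-S')\|\le\|\Lambda^{-1/2}D\|+\|\Lambda'^{-1/2}D\| .$$

*Proof.* Write $Y=SO$ and $Y'=S'O'$ with contractions $O,O'$. Let $(s_i,u_i)$ and $(s_j',v_j)$ be orthonormal eigensystems of $S$ and $S'$. From $S^2-S'^2=YD^\top+DY'^\top$,
$$(s_i+s_j')\,u_i^\top(S-S')v_j=s_i\,u_i^\top OD^\top v_j+s_j'\,u_i^\top DO'^\top v_j .$$
If $s_i+s_j'=0$, then $u_i^\top(S-S')v_j=0$. Otherwise
$$\frac{s_i}{s_i+s'_j}\le\min\Big\{1,\frac{s_i+\epsilon}{s_j'+\epsilon}\Big\}\le\sqrt{\frac{s_i+\epsilon}{s'_j+\epsilon}} .$$
In both cases,
$$\frac{|u_i^\top(S-S')v_j|}{\sqrt{s_i+\epsilon}}\le|u_i^\top OD^\top\Lambda'^{-1/2}v_j|+|u_i^\top\Lambda^{-1/2}DO'^\top v_j| .$$
Take the Euclidean norm over $(i,j)$. ∎

**Lemma 3.** We always have $\zeta_t^2\le4m$. For a constant $C_b$ depending only on $b$, and $1\le j\le t+1$,
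$$\sum_{u=t-j+1}^t(\xi_u^2+\zeta_u^2)\le C_b\,m\Big(1+\log\frac{\|\Lambda_t\|_{\rm op}}\epsilon+j(1-\beta)\Big).$$

*Proof.* Clearly $\xi_u^2\le m$. Since $\operatorname{tr}(I-Z)\le-\log\det Z$ for $Z\succ0$,
$$\xi_u^2\le\operatorname{tr}(I-\beta P_u^{-1}P_{u-1}^2P_u^{-1})\le\log\det P_u^2-\log\det P_{u-1}^2+2m(1-\beta).$$
This telescopes. Next, $b/\sqrt\beta\le\sqrt b$ gives $\zeta_u\le\sqrt b\,\zeta_{u-1}+2(1-\sqrt b)\xi_u$. By convexity, $\zeta_u^2\le\sqrt b\,\zeta_{u-1}^2+4(1-\sqrt b)\xi_u^2$. Hence $\zeta_u^2\le4m$, and $\sum\zeta_u^2\le4\sum\xi_u^2+4m/(1-\sqrt b)$. ∎

## B Proof of Theorem 1

Put $D_b=48/((1-b)(1-\sqrt b))$, $\kappa=1/(4D_b^2)$ and $\theta=\kappa/\tau$. Choose $C_0>\max\{2C_b/\kappa^2,1/\kappa\}$.

Split the $K$ steps ending at $t$ into windows of $\tau$ steps. Call a window *quiet* if $\sum(\xi_u^2+\zeta_u^2)\le\theta^2$ over it. By Lemma 3 and the choice of $K$, at least one window is quiet.

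For a window starting at $s$, let $\Gamma=\Lambda_{s-1}$. Call the window *unstable* if $cH\not\preceq(1+\gamma)\Gamma$. Since $\Lambda_t\succeq\beta^{K/2}\Gamma$, the conclusion holds unless some window is both quiet and unstable. We bound the probability of this for one window, whose steps we relabel $0,\dots,\tau-1$.

**Step 1: the preconditioner barely moves in a quiet window.** We have $P_u^2\preceq P_{u-1}^2+\alpha G_uG_u^\top\preceq P_{u-1}^2+\xi_u^2P_u^2$. Hence $P_u^2\preceq P_{-1}^2/(1-\theta^2)$, and so
$$V_u\preceq V_{-1}+4\theta^2\Gamma^2\preceq(S_{-1}+2\theta\Gamma)^2 .$$
Thus $\Lambda_u\preceq(1+2\theta)\Gamma$. Also $\Lambda_u\succeq\beta^{\tau}\Gamma\succeq(1-\theta)\Gamma$, because $\tau(1-\beta)\le\tau/K\le\theta$. Therefore
$$\|\Gamma^{1/2}\Lambda_u^{-1}\Gamma^{1/2}-I\|_{\rm op}\le2\theta\le1.\tag{3}$$

**Step 2: two quiet runs separate almost linearly.** Condition on all perturbations except $N_0$, and suppose the window is unstable. Let $a$ be the top eigenvalue of $A=\eta\Gamma^{-1/2}H\Gamma^{-1/2}$, with unit eigenvector $e$. Instability means
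$$(1-b)a>2(1+b)(1+\gamma).\tag{4}$$
Consider two runs, both quiet in this window, with $N_0-N_0'=\sigma\Gamma^{1/2}e$. Define
$$y_u=\Gamma^{-1/2}(G_u-G_u'),\qquad d_u=\Gamma^{-1/2}(M_u-M_u'),\qquad w_u=\Gamma^{-1/2}H(W_u-W_u').$$
Then $w_0=0$, $y_0=\sigma e$, and $y_u=w_u$ for $u\ge1$. Moreover $d_u=bd_{u-1}+(1-b)y_u$ and $w_{u+1}=w_u-A(d_u+r_u)$, where
$$r_u=(\Gamma^{1/2}\Lambda_u^{-1}\Gamma^{1/2}-I)d_u-\Gamma^{1/2}\Lambda_u^{-1}(S_u-S_u')\Lambda_u'^{-1}M_u' .$$
Apply Lemma 2 to the concatenations of all past weighted gradients $\sqrt\alpha\,\beta^{(u-i)/2}G_i$ in the two runs. These differ only inside the window. Using (3), $\|d_u\|\le\max_{i\le u}\|y_i\|$ and $\sqrt\alpha\|\Lambda_u'^{-1}M_u'\|\le\zeta_u'$, we obtain
$$\|r_u\|\le\kappa_u\max_{0\le i\le u}\|y_i\|,\qquad \kappa_u=2\theta+4\sqrt\tau\,\zeta_u',\qquad\sum_u\kappa_u\le6\kappa.\tag{5}$$

**Step 3: the separation grows exponentially.** Set $w_{-1}=r_{-1}=0$. Eliminating $d_u$ gives
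$$w_{u+1}=\big((1+b)I-(1-b)A\big)w_u-bw_{u-1}-A\big[(1-b)\sigma e\,\mathbf 1_{u=0}+r_u-br_{u-1}\big].$$
For a scalar $x$, let $z_1,z_2$ be the roots of $z^2-(1+b-(1-b)x)z+b$, and put $h_k(x)=\sum_{i=0}^kz_1^iz_2^{k-i}$. Then
$$w_{u+1}=-(1-b)a\,h_u(a)\,\sigma e-\sum_{i=0}^uh_{u-i}(A)A\,(r_i-br_{i-1}).\tag{6}$$

At $x=a$, both roots are real and nonpositive by (4). The larger modulus $\rho$ satisfies $\rho+b/\rho=(1-b)a-(1+b)$. It follows that
$$\rho\ge1+2\gamma\ge e^\gamma,\qquad \rho\le(1-b)a\le4\rho,\qquad |h_k(a)|\ge\rho^k .$$
For $x\in[0,a]$ we have $|1+b-(1-b)x|\le\rho+b/\rho$. So one root has modulus at most $\rho$ and the other at most $\sqrt b$. Hence $\|h_k(A)\|_{\rm op}\le\rho^k/(1-\sqrt b)$.

Let $Y=\max_{0\le u<\tau}\rho^{-u}\|y_u\|$. The first term of (6) has norm between $|\sigma|\rho^{u+1}$ and $D_b|\sigma|\rho^{u+1}$. By (5), the second has norm at most $D_b\kappa Y\rho^{u+1}$. Thus $Y\le D_b|\sigma|+D_b\kappa Y$, which gives $Y\le2D_b|\sigma|$. The second term is therefore at most $\frac12|\sigma|\rho^{u+1}$, and
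$$\|y_{\tau-1}\|\ge\tfrac12|\sigma|\,e^{\gamma(\tau-1)} .$$

**Step 4: the quiet set is thin.** In a quiet window, $\|G_u\|\le R\xi_u/\sqrt\alpha\le R/\sqrt\alpha$. Hence $\|y_{\tau-1}\|\le2R/\sqrt{\alpha\epsilon}$. Since $R\ge\epsilon$,
$$\|N_0-N_0'\|\le\sqrt R\,|\sigma|\le\omega:=\frac{4R^2}{\sqrt\alpha\,\epsilon}\,e^{-\gamma(\tau-1)} .$$
So the values of $N_0$ that make the window quiet meet each line parallel to $\Gamma^{1/2}e$ in a set of diameter at most $\omega$. The volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. By Fubini's theorem, these values have probability at most $\omega\sqrt{mn}/\delta$. A union bound over the windows completes the proof. ∎

## C Proofs for Summed ASGO

*Proof of Theorem 2.* Let $F_t=\nabla f(W_t)$, $X_t=\Lambda_t^{-1}G_t$ and $Q=\sum_{t<T}q_t$. Then $\|X_t\|_{\rm op}\le1$ and $q_t=\langle G_t,X_t\rangle=\|X_t\|^2_{\Lambda_t}$.

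By convexity, $f(W_t)-f(W_{t+1})\le\eta\langle F_t,X_t\rangle\le\eta q_t+\eta\|N_t\|_*$. Lemma 1(b) gives $Q\le2\lambda_{T-1}$, and the lower bound follows.

For the upper bound, set $N_T=0$, which does not affect the first $T$ steps. Put $D_t=G_t-G_{t+1}$. Smooth convex functions satisfy [Nesterov, 2018, Theorem 2.1.5]
$$f(W_t)-f(W_{t+1})\ge\langle F_{t+1},W_t-W_{t+1}\rangle+\tfrac12\|F_t-F_{t+1}\|^2_{L^{-1}} .$$
Substitute $F_{t+1}=G_t-D_t-N_{t+1}$ in the inner product and sum. With $E^2=\sum_{t<T}\|F_t-F_{t+1}\|_{L^{-1}}^2$,
$$\eta Q\le\Delta+\eta\sum_{t<T}\langle D_t,X_t\rangle+\eta\mathcal N-\tfrac12E^2.\tag{7}$$

We control the sum with a second accumulator, $U_t=\sum_{u\le t}D_uD_u^\top$. Since $U_{t-1}\preceq4V_t$, we have $U_{t-1}^{1/2}\preceq2\Lambda_t$. The augmented matrix $[\,U_{t-1}^{1/2},\ D_t\,]$ has trace norm $\operatorname{tr}U_t^{1/2}$. (Jiang et al. [2026] use such augmented matrices to smooth the trace norm.) Pair it with
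$$\big[\,(I-\tfrac9{25}X_tX_t^\top)^{1/2},\ \tfrac35X_t\,\big],$$
which has orthonormal rows. Since $\sqrt{1-9x/25}\ge1-x/5$ on $[0,1]$,
$$\operatorname{tr}U_t^{1/2}\ge\operatorname{tr}U_{t-1}^{1/2}-\tfrac25q_t+\tfrac35\langle D_t,X_t\rangle .$$
Hence $\sum_{t<T}\langle D_t,X_t\rangle\le\frac53\operatorname{tr}U_{T-1}^{1/2}+\frac23Q$. The triangle inequality and Lemma 1(a) give
$$\operatorname{tr}U_{T-1}^{1/2}=\|[D_0,\dots,D_{T-1}]\|_*\le E\sqrt{\operatorname{tr}L}+2\mathcal N .$$
Insert both bounds in (7) and maximize over $E$:
$$\tfrac13\eta Q\le\Delta+\tfrac{25}{18}\eta^2\operatorname{tr}L+\tfrac{13}3\eta\mathcal N .$$
Finally, $Q\ge\operatorname{tr}(\Lambda_{T-1}^{-1}V_{T-1})\ge\lambda_{T-1}-m\epsilon$. ∎

*Proof of Corollary 3.* We have $\mathcal N\le\sqrt m\,T\delta$. Apply Theorem 2 with $L\downarrow L_*$. It shows that $\|\Lambda_u\|_{\rm op}\le R$ for all $u<T$ and all realizations of the noise.

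Take $\tau=1+\lceil\mathcal L/\gamma\rceil$ in Theorem 1. Since $1+\log(R/\epsilon)\le\mathcal L$, we have $K\le Cm\mathcal L^4/\gamma^3\le T$, and the failure probability is at most $p$. This proves item 1. Feasibility gives $\operatorname{tr}\Lambda_{T-1}\ge\eta\ell/(2+2\gamma)$, which together with Theorem 2 proves item 2.

For feasible $L\succ0$, we have $\|F_t\|_{L^{-1}}^2\le2(f(W_t)-f_*)$. By Lemma 1(a), letting $L\downarrow L_*$,
$$\operatorname{tr}\Lambda_{T-1}\le\|[F_0,\dots,F_{T-1}]\|_*+\mathrm{err}\le\Big(2\ell\sum_{t<T}(f(W_t)-f_*)\Big)^{1/2}+\mathrm{err}.$$
This proves item 3. ∎

## D Proof of Theorem 4

Constants $C,C_1,C_2$ may depend on $f,W_0,\eta,b,\epsilon$, but not on $\alpha$, $\delta$ or time. We take $\alpha$ small enough throughout. Put
$$x_u=H^{1/2}(W_u-W_*),\qquad z_u=\big(1+\|x_u\|^2+\|M_{u-1}\|^2\big)^{1/2},\qquad \mathsf A_t[a]=\alpha\sum_{u=0}^t\beta^{t-u}a_u .$$
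Then $f(W_u)-f_*=\frac12\|x_u\|^2$ and $G_u=H^{1/2}x_u+N_u$. Since $x_u$ lies in the range of $H$, we have $\|x_u\|\le C(\|G_u\|+1)$. Each of $\|G_u\|$, $\|x_{u-1}\|$, $\|x_{u+1}\|$ and $z_{u+1}$ is at most $Cz_u$.

**Step 1: the preconditioner is uniformly bounded.** Let $\pi_u=\|M_u\|^2_{\Lambda_u^{-1}}$ and $\mu_u=\operatorname{tr}P_u$. From $(1-b)G_u=M_u-bM_{u-1}$ and $\Lambda_u\succeq\sqrt\beta\Lambda_{u-1}$,
$$(1-b)\langle G_u,\Lambda_u^{-1}M_u\rangle\ge\pi_u-\tfrac{\sqrt b}2(\pi_u+\pi_{u-1}),\qquad q_u\le C(\pi_u+\pi_{u-1}).$$
Expanding the quadratic gives
$$f(W_{u+1})-f(W_u)\le-\eta\langle G_u,\Lambda_u^{-1}M_u\rangle+C\sqrt{\pi_u}+C\zeta_u^2/\alpha .$$
Absorb $C\sqrt{\pi_u}$ by Young's inequality, sum over $s<u\le t$, and apply Lemma 3. For $-1\le s<t$, this yields
$$\alpha\sum_{s<u\le t}q_u\le C\,\Phi,\qquad \Phi:=1+\alpha\|x_{s+1}\|^2+\alpha\pi_s+\log(1+\mu_t)+\alpha(t-s).$$
On the other hand, $P_u\succeq\sqrt\beta P_{u-1}$ implies
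$$\mu_u-\sqrt\beta\,\mu_{u-1}\le\operatorname{tr}\big(P_u^{-1}(P_u^2-\beta P_{u-1}^2)\big)\le\sqrt2\,\alpha q_u+\alpha m\epsilon .$$
Since $1-\sqrt\beta\ge\alpha/2$, we conclude that
$$\mu_t-\mu_s+\frac\alpha2\sum_{s\le u<t}\mu_u\le C_1\Phi.\tag{8}$$

Let $\mu^\circ=\max\{2C_1,m\epsilon\}$ and suppose $\mu_t>\mu^\circ$. Take $s$ to be the last earlier time with $\mu_s\le\mu^\circ$. It exists because $\mu_{-1}=m\epsilon$. The sum in (8) then absorbs $C_1\alpha(t-s-1)$.

Also $\alpha\|x_{s+1}\|^2+\alpha\pi_s\le C$. This is clear if $s=-1$. Otherwise it follows from $\zeta_s^2\le4m$ and
$$\alpha\|G_s\|^2\le\mu_s^2,\qquad \sqrt\alpha\|W_{s+1}-W_s\|\le\eta\zeta_s,\qquad \alpha\pi_s\le\mu_s\zeta_s^2 .$$
Hence $\mu_t\le C+C_1\log(1+\mu_t)$, and so $\mu_t\le C$.

Now $\mathsf A_t[\|G\|^2]=\operatorname{tr}V_t\le C$. Since $\|M_u\|^2\le b\|M_{u-1}\|^2+(1-b)\|G_u\|^2$ and $b/\beta\le\sqrt b$, also $\mathsf A_t[\|M\|^2]\le C$. Thus, for all $t$ and all realizations of the noise,
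$$\|\Lambda_t\|_{\rm op}\le C,\qquad \mathsf A_t[z^2]\le C.\tag{9}$$

**Step 2: the preconditioner is nearly feasible.** Fix $t$ as in the theorem, and put
$$\gamma=\alpha^{1/5},\qquad k=\lceil1/\gamma\rceil,\qquad s=t-\lceil\alpha^{-1}\log(1/\alpha)\rceil .$$
Apply Theorem 1 with $R$ from (9) and $\tau=1+\lceil4\alpha^{-4/15}\rceil$. Then $K\le C\alpha^{-4/5}\le s-k$ and $\alpha K\le C\gamma$. The failure probability at each time is at most $C\alpha^{-2}\exp(-3\alpha^{-1/15})$. By a union bound, with probability at least $1-\exp(-\alpha^{-1/15})$,
$$cH\preceq(1+C\gamma)\Lambda_u\qquad\text{for all } s-k\le u\le t.\tag{10}$$
We work on this event from now on. For these $u$, the operator $B_u=cH^{1/2}\Lambda_u^{-1}H^{1/2}$ has spectrum in $[1/C,\,1+C\gamma]$ on the range of $H$.

**Step 3: an energy inequality.** Let $\vartheta_u=\|\Lambda_u^{-1}-\Lambda_{u-1}^{-1}\|_{\rm op}$ and $J_u=I-2B_u$. Since $(1-b)\eta=2(1+b)c$, the update can be written as
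$$x_{u+1}=(1+b)J_ux_u-bx_{u-1}+e_u,\qquad\|e_u\|\le C(\vartheta_uz_u+\delta).$$
For self-adjoint $J$, define $\mathcal Q_J(x,y)=\|x\|^2+b^2\|y\|^2-2b\langle x,Jy\rangle$. Direct expansion gives
$$\mathcal Q_J\big((1+b)Jx-by,\ x\big)=\mathcal Q_J(x,y)-(1-b^2)\big(\|x\|^2-\|Jx\|^2\big).$$
Put $\mathcal Q_u=\mathcal Q_{J_{u-1}}(x_u,x_{u-1})$, so that $|\mathcal Q_u|\le Cz_u^2$. Accounting for $e_u$ and for $J_u-J_{u-1}$,
$$\mathcal Q_{u+1}-\mathcal Q_u\le-4(1-b^2)\langle x_u,B_u(I-B_u)x_u\rangle+C(\vartheta_uz_u^2+\delta z_u).\tag{11}$$

**Step 4: no single gradient changes the preconditioner much.** The matrix $\beta^{-1/2}\Lambda_{u-1}^{-1}-\Lambda_u^{-1}$ is positive semidefinite. Hence
$$\vartheta_u\le\operatorname{tr}\Lambda_{u-1}^{-1}-\operatorname{tr}\Lambda_u^{-1}+C\alpha,$$
and the sum of $\gamma+\vartheta_u$ over any $k$ consecutive steps is at most $C$.

Fix $v\in[s,t]$ and $j\in[v-k,v]$. For $u\ge j$, define
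$$Y_u=\max\{1/\gamma,\ z_j,\dots,z_u\},\qquad \Sigma_u=Y_j^2+\sum_{i=j}^u(\gamma+\vartheta_i)Y_i^2 .$$
Note that $\delta z_i\le\gamma Y_i^2$. For $j\le u<v$, (10) and (11) give $\mathcal Q_{u+1}\le C\Sigma_u$. Since $\|J_u\|_{\rm op}\le1+C\gamma$,
$$\big(\|x_{u+1}\|-b\|x_u\|\big)^2\le\mathcal Q_{u+1}+C\gamma z_u^2\le C\Sigma_u .$$
As $b<1$ and $\Sigma_u$ is nondecreasing, it follows that $\|x_i\|^2\le C\Sigma_u$ for $j\le i\le u+1$. The same bound holds for $\|M_{i-1}\|^2$, since $M_{i-1}$ is a convex combination of $M_{j-1},G_j,\dots,G_{i-1}$. So $Y_{u+1}^2\le C\Sigma_u$, and the discrete Gronwall inequality gives
$$z_v^2\le C(z_j^2+\gamma^{-2}).$$
Average this over $j$ and use (9). We obtain $\alpha z_v^2\le C/k+C\alpha\gamma^{-2}\le C\gamma$. Consequently $\|V_v-V_{v-1}\|_{\rm op}\le C\gamma$. By the Hölder continuity of the square root,
$$\alpha z_v^2\le C\gamma\quad\text{and}\quad\vartheta_v\le C\sqrt\gamma\qquad\text{for all }v\in[s,t].\tag{12}$$

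**Step 5: the loss lies at the stability threshold.** Put $\varrho=\sqrt\gamma+\delta$. For $a\in[1/C,1+C\gamma]$, we have $1-a\le Ca(1-a)+C'\gamma$ with a suitable constant $C'$. Also $\langle x_u,B_ux_u\rangle\le cq_u+C\delta z_u$. By (11) and (12),
$$\|x_u\|^2-cq_u\le C_2(\mathcal Q_u-\mathcal Q_{u+1})+C\varrho z_u^2\qquad\text{for }u\in[s,t].$$
Multiply by $\alpha\beta^{t-u}$ and sum. Summation by parts, (9) and (12) give
$$\alpha\sum_{u=s}^t\beta^{t-u}(\mathcal Q_u-\mathcal Q_{u+1})=\alpha\beta^{t-s}\mathcal Q_s-\alpha\mathcal Q_{t+1}+\alpha^2\sum_{s<u\le t}\beta^{t-u}\mathcal Q_u\le C\gamma .$$
The times $u<s$ contribute at most $C\beta^{t-s}\le C\alpha$ to $\mathsf A_t[\|x\|^2]$. Therefore
$$2\bar f_t=\mathsf A_t[\|x\|^2]\le c\,\mathsf A_t[q]+C\varrho.\tag{13}$$

**Step 6: optimality.** By Lemma 1(b) and $2(\sqrt\beta-\beta)\ge\alpha\sqrt\beta$,
$$\alpha q_u\le2(\lambda_u-\beta\lambda_{u-1})-\alpha\sqrt\beta\,\lambda_{u-1}.$$
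By (10) and the definition of $\ell$, we have $\lambda_{u-1}\ge c\ell-m\epsilon-C\gamma$ for $u\in[s,t]$. For earlier $u$ we use $\lambda_{u-1}\ge0$. Multiplying by $\beta^{t-u}$ and summing gives
$$\mathsf A_t[q]\le2\lambda_t-c\ell+m\epsilon+C\gamma.\tag{14}$$

Let $L=L_*+(\epsilon/c)I$. It is feasible and positive definite, so $\|G_u\|_{L^{-1}}^2\le\|x_u\|^2+C\delta z_u$. Together with (9), (13) and (14), this yields
$$\operatorname{tr}(L^{-1}V_t)-C\delta\ \le\ 2\bar f_t\ \le\ 2c\lambda_t-c^2\ell+cm\epsilon+C\varrho.\tag{15}$$
Completing the square,
$$0\le\|S_t-cL\|_{L^{-1}}^2=\operatorname{tr}(L^{-1}V_t)-2c\lambda_t+c^2\ell+cm\epsilon\le2cm\epsilon+C\varrho.\tag{16}$$
Since $\operatorname{tr}L\le2\ell$, Lemma 1(a) gives $\|S_t-cL\|_*\le2\sqrt\chi\,c\ell+C\sqrt\varrho$. Adding $\|cL-cL_*\|_*=\chi c\ell$ proves the first claim.

Finally, (15) and the left inequality in (16) give $|2\bar f_t-(2c\lambda_t-c^2\ell)|\le cm\epsilon+C\varrho$. Hence
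$$|2\bar f_t-c^2\ell|\le2c\,\|S_t-cL_*\|_*+\chi c^2\ell+C\varrho\le7\sqrt\chi\,c^2\ell+C\sqrt\varrho .$$
This is the second claim. ∎
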